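# Learning and Control in Stochastic Games With Changing Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controller that receives a new task in each of $K$ plays. A task consists of a finite game graph, an $\omega$-regular specification and an opponent, all chosen adversarially. The tasks share only $D$ unknown transition probabilities. We give an algorithm whose expected number of successes falls short of the sum of the values of the tasks by $\tilde O(D^{5/2}\sqrt{(k+1)K})$, where $k$ measures the number of states at which the players move simultaneously. For Markov decision processes and turn-based games, $k=0$. The total number of states, and hence the size of the specification automaton, otherwise enters only through logarithms. No horizon, mixing time or smallest transition probability enters at all. A lower bound with three unknown probabilities shows that the dependence on $k$ and $K$ is optimal up to logarithms. Thus the cost of a specification is polylogarithmic in its automaton when the players take turns, and grows as the square root of the automaton's size when they do not.

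## I. Introduction

A learned model is useful because it outlives the task for which it was learned. Fu and Topcu [1] brought model-based probably approximately correct (PAC) learning [2], [3] to temporal logic control of an unknown Markov decision process (MDP). They observed that, for a given horizon $T$, the accuracy required of the model does not depend on the specification automaton. They also noted that $T$ itself may depend on the specification. Their conclusion proposes removing $T$ from the input and treating two-player games, where deterministic policies may not suffice. It also points to the reuse of a model when the objective changes.

A fleet of robots on a few kinds of terrain illustrates all of these points. The map, the mission and the behavior of an intruder change from day to day, and the joint state space is huge. Yet only a few slip probabilities are unknown. One would like the number of missions lost through ignorance to be governed by these few numbers.

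This paper determines when that is possible. We count plays, and we compare each play with the value that a controller knowing the probabilities could guarantee. Theorem 1 gives the bound in the abstract. Theorem 2 shows that neither the factor $\sqrt{k}$ nor a logarithmic dependence on the number of states can be avoided.

Earlier results fall into three groups. The first concerns logical objectives. A PAC bound on the number of *steps* is impossible without further assumptions [4], [5]. Positive results therefore use a smallest transition probability [6], a recurrence time [7] or an expected conditional distance [8]. The recent extensions to turn-based games [9] and concurrent games [10] also use parameters of this kind, and they control both players during learning. The second group removes the horizon from the number of episodes [11]–[13], with an extension to games given a simulator [14]. These bounds concern one fixed model and are polynomial in its number of states. They rely on collecting samples at chosen states, which an opponent can prevent. The third group treats large models with few parameters, at a cost that is polynomial in the horizon for games [15] and polylogarithmic in it for MDPs [16]. To our knowledge, no published bound for models with shared parameters is both free of any time scale and polylogarithmic in the number of states.

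The result has two limitations. First, plays with $\omega$-regular objectives are infinite, and the controller sees one play before starting the next. Some such idealization is forced by [4], [5]. Corollary 1 gives the same bound for plays of $T$ steps, with no dependence on $T$. Second, the result is statistical, and we claim no bound on running time.

## II. Preliminaries

**Definition 1.** A *game over $D$ coins* has a finite state set $V$, an initial state $v_0$ and a priority function $V\to\mathbb N$. There are two kinds of states.

- At a *move state* $v$, the controller and the opponent simultaneously choose actions from finite nonempty sets $\Sigma_1(v)$ and $\Sigma_2(v)$. The pair determines the successor.
- At a *coin state*, a specified coin $i\in\{1,\dots,D\}$ is tossed. The outcome determines the successor.

Many states may use the same coin. Both players see all past states, actions and outcomes. The controller *wins* if the least priority seen infinitely often is even.

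A *model* $\theta\in[0,1]^D$ lists the probabilities of heads. A *side* $e$ is a coin together with an outcome, and $\theta_e$ is its probability.

A move state is *simultaneous* if both players have at least two actions there. The *width* of a game is the maximum, over its strongly connected components, of $\sum\log_2|\Sigma_1(v)|$, where the sum runs over the simultaneous states of the component. Components consisting of one state are included.

### A. Specifications and products

Every linear temporal logic formula has an equivalent deterministic parity automaton. The product of such an automaton with a labeled MDP or stochastic game fits Definition 1. An unknown distribution on $r$ successors is represented by $r-1$ coins, tossed in order until the first head. Observing the successor is then the same as observing the tosses.

For an MDP with states $Q$ and actions $\Sigma$, and an automaton with states $S$, this gives $D\le|Q|^2|\Sigma|$ and $|V|=O(|Q|^2|\Sigma||S|)$. Products of MDPs and of turn-based games have width $0$.

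### B. Policy synthesis in a known game

Policies may be randomized and history dependent. Let $U_\theta(v)$ be the supremum of the winning probabilities that the controller can guarantee from $v$ in model $\theta$. We also allow *exits*, which end the play with a payoff in $[0,1]$. We use three known facts.

**(F1)** These games are determined [17]. Since winning does not depend on any finite prefix, the values on a set of states are unchanged when each outside state $w$ is replaced by an exit paying $U_\theta(w)$. Moreover, a policy that guarantees $z$ still guarantees $z$ if the play is ended at a stopping time and $U_\theta$ of the current state is paid. Otherwise the opponent would switch to a nearly best reply at that time.

**(F2)** Suppose that at each visit to a state of priority $p$ the play stops with probability $\lambda_p>0$, and then pays $1$ if $p$ is even and $0$ otherwise. This discounted game has a value $U^\lambda_\theta$ and optimal memoryless policies [18]. They may be taken deterministic at states that are not simultaneous. If the priorities are $0,\dots,m$, then [19], [20]
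$$U_\theta=\lim_{\lambda_0\to0}\cdots\lim_{\lambda_m\to0}U_\theta^\lambda .$$

**(F3)** In a finite absorbing Markov chain, each absorption probability is a ratio of two sums over spanning forests. Each summand is a product of transition probabilities with one factor per transient state [21, Ch. 6, §3].

### C. Problem statement

**Problem 1.** The integers $D,n\ge1$, $k\ge0$ and $K\ge2$ are given, and the true model $P\in[0,1]^D$ is unknown. Before play $t=1,\dots,K$, an adversary who knows $P$ and the past presents a game $G_t$ with at most $n$ states and width at most $k$. The adversary then acts as the opponent. Design a controller with small *regret*
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^K\Big(U_P^{G_t}(v_0)-\mathbf 1\{\text{play }t\text{ is won}\}\Big).$$

Throughout, $\tilde O$ hides a fixed polynomial in $\log(DnK)$.

## III. Main result

### A. Overview

Probabilities can be arbitrarily small, so no finite set of models approximates all models in relative error. We show that the space of models is nevertheless covered by few *cells*, on each of which the values of *all* admissible games are almost constant.

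In each play the controller draws a cell at random, favoring cells that promised high values in the past. It then acts on that cell. A cell can contain probabilities of very different magnitudes, so the controller moves from one model of the cell to another during the play. We show that it obtains the promised value unless its hypothesis is refuted. Finally, the cells have simple shapes. As a result, an opponent who often refutes the chosen hypothesis must refute many others too.

*Example.* The game $G(F)$ uses a fair coin, a coin of bias $p$, and a subgame $F$. The controller may *decline*, and then the fair coin decides the winner. If it *accepts*, the opponent either concedes or starts a race. In each round of the race the coin of bias $p$ is tossed, and heads wins for the controller. After tails the play passes through $F$, which either ends in a loss or starts the next round. There are six states outside $F$.

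Let the *ladder* $L_x$ produce a loss if a third coin, of bias $\xi$, shows heads $x$ times in a row. Accepting in $G(L_x)$ is right when $p\gg\xi^x$. If $\xi$ is small and $p$ is tiny, a purely optimistic controller accepts and loses $G(L_1),G(L_2),\dots$ in turn. Its regret is then linear in the number of states.

### B. Estimation of transition probabilities

Set
$$\kappa=\frac1{3\sqrt K},\qquad \eta=\frac1{D^2nK},\qquad J=\lceil\log_2(8n/\kappa)\rceil,$$
$$\ell=\lceil12\ln(4D(J+1)K)\rceil,\qquad \bar a=\lceil2+2\ln(4\ell DK/\eta)\rceil .$$

The controller records some of the tosses, deciding before each toss whether to do so. For a side $e$, let $N_e$ be one plus the number of recorded tosses of its coin. Let $\tau_e(m)$ be the index of the recorded toss at which $e$ appears for the $m$-th time.

The side $e$ is *rare* until it has appeared $\ell$ times. Afterwards its *level* is the largest $j\le J$ such that it has appeared at least $\ell4^j$ times. A coin that is recorded infinitely often in a play becomes *exact* and is not recorded again. We put $0\cdot\infty=0$.

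**Definition 2.** The *confidence set* $C$ consists of the models $\theta$ such that

1. $\theta$ equals the limiting frequency on each exact coin;
2. $\theta_eN_e\le2\ell$ for each rare side $e$;
3. $|\theta_e\tau_e(\ell4^j)-\ell4^j|\le2^{-j-1}\ell4^j$ for each other side $e$ and each $j$ from $0$ to its level.

The set $C$ is a product of closed intervals. It only shrinks, because condition 3 with $j=0$ implies all earlier instances of condition 2.

**Definition 3.** A side $e$ is *near* for $\theta$ if $\theta_eN_e>\eta$. At the $N$-th recorded toss of a coin, the controller generates an independent *tick* with probability $1/N$. Define
$$\mathrm{age}_e(\theta)=\mathbf 1\{e\text{ is near for }\theta\}+\#\{\text{ticks at tosses just before which }e\text{ was rare and near for }\theta\},$$
where only tosses of the coin of $e$ count.

Ages only increase with time. Each set $\{\theta:\mathrm{age}_e(\theta)\le a\}$ has the form $\{\theta_e\le\text{threshold}\}$.

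**Lemma 1.** *With probability at least $1-2/K$, at all times $P\in C$ and $\mathrm{age}_e(P)\le\bar a$ for every $e$.*

*Proof.* Generate an infinite sequence of outcomes and ticks for each coin in advance. Sides with $P_e=0$ satisfy all requirements. If $P_e>0$ and $0<\gamma\le1/2$, the Chernoff bounds for the first $\lfloor(1\pm\gamma)m/P_e\rfloor$ tosses give
$$\Pr\big(|P_e\tau_e(m)-m|>\gamma m\big)\le2e^{-\gamma^2m/3}.\tag{1}$$
For $m=\ell4^j$ and $\gamma=2^{-j-1}$, the right side is $2e^{-\ell/12}$. Hence condition 3 holds for all such $e$ and all $j\le J$, except with probability $1/K$. It implies condition 2, since $N_e\le\tau_e(\ell)$ while $e$ is rare. Condition 1 holds almost surely.

Given condition 2, only ticks with index in $(\eta/P_e,\,2\ell/P_e]$ add to the age. The number of ticks in this range is a sum of independent indicators with mean $\mu\le1+\ln(2\ell/\eta)$. It reaches $\bar a$ with probability at most $e^\mu2^{-\bar a}\le1/(2DK)$. A union bound over the $2D$ sides completes the proof. ∎

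### C. Approximating all games at once

Split $[0,1]^D$ into $3^D$ *faces*, according to which coins have bias $0$, bias $1$, or neither. On a face, describe the remaining coins by their odds $w_i=\theta_i/(1-\theta_i)$, or by $y_i=\ln w_i$.

Put $Z=\lceil8n/\eta\rceil$ and $\Delta=2^knZ$. Let $\mathcal P$ be the set of integer polynomials in $w$ of degree at most $\Delta$ and norm at most $e^{5\Delta^2}$. Here the norm is the sum of the absolute values of the coefficients.

Call a game with exits *basic* if it has at most $n$ states, its exit payoffs are multiples of $1/Z$, and $\prod|\Sigma_1(v)|\le2^k$, the product being over all its simultaneous states. Part (a) of the next lemma follows Solan [22]. Part (b) uses the determinant formula of Attia and Oliu-Barton [23].

**Lemma 2.** *Let $y,y'$ lie in one face. In every basic game:*

*(a) their values differ by at most $2n\|y-y'\|_\infty$;*

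*(b) if each polynomial in $\mathcal P$ has the same sign at $e^y$ and $e^{y'}$, their values differ by at most $1/Z$.*

*Proof.* (a) Let $s=\|y-y'\|_\infty$. Fix $\lambda$ and memoryless policies. The transition probabilities in the two models agree within a factor $e^{s}$. By (F3), the expected payoffs agree within a factor $e^{2ns}$, so they differ by at most $2ns$. Now apply (F2).

(b) Fix $\lambda$ and a state $v$. Under memoryless policies the expected payoffs solve a linear system with one equation per state. Multiply the equation of each state that tosses a nondegenerate coin $i$ by $1+w_i$. By Cramer's rule, the payoff at $v$ is $d_v/d_0$ with $d_0>0$.

For deterministic policies, the entries of each row of the augmented system have total norm at most $8$. So for $0\le j\le Z$, the expression $Zd_v-jd_0$ is an integer polynomial in $(w,\lambda)$. It has degree at most $n$ in $w$ and norm at most $2Z8^n$. Determinants are linear in each row. Hence, for randomized memoryless policies, this expression is its average over deterministic choices made independently at each state.

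Fix a deterministic choice $\sigma$ of the controller at the states that are not simultaneous. Form the matrix $W^\sigma$ with entries $Zd_v-jd_0$. Its rows are the at most $2^k$ choices of the controller at the simultaneous states. Its columns are the deterministic memoryless policies of the opponent. Then
$$U^\lambda_\theta(v)\ge j/Z\iff\text{there are }\sigma\text{ and a nonzero }x\ge0\text{ with }x^\top W^\sigma\ge0.\tag{2}$$
Indeed, an optimal policy of the controller gives the forward implication. If the value is below $j/Z$, an optimal policy of the opponent gives, for every $\sigma$, a mixture of columns that is negative in every row.

The cone $\{x:x^\top[W^\sigma\ I]\ge0\}$ is pointed, so it is nonzero exactly when it has an extreme ray. An extreme ray is spanned by a vector of cofactors of $[W^\sigma\ I]$. The products of that vector with the columns are maximal minors. Thus the signs of the minors of the matrices $W^\sigma$ decide (2). Each minor has degree at most $n2^k\le\Delta$ in $w$, and norm at most $(2^{k+1}Z8^n)^{2^k}\le e^{5\Delta^2}$.

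Take $\lambda_0$ small, then $\lambda_1$ small given $\lambda_0$, and so on. The sign of a polynomial in $\lambda$ is then that of its first nonzero coefficient in a fixed lexicographic order. For our minors, these coefficients belong to $\mathcal P$. So for all such $\lambda$ and every $j$, (2) has the same truth value at $y$ and $y'$. The discounted values therefore differ by at most $1/Z$, and (F2) finishes the proof. ∎

A *cell* is a subset of one face which, in the coordinates $y$, is the sum of the convex hull of some points and the cone spanned by some directions, with at most $D+1$ generators in all.

**Lemma 3.** *The set $[0,1]^D$ is covered by $M$ cells, where $\ln M=O(D^3\log(D\Delta))=\tilde O(D^3(k+1))$, with the following property. If $\theta,\theta'$ lie in one cell, then $\|U_\theta-U_{\theta'}\|_\infty\le\eta$ in every game with at most $n$ states and width at most $k$.*

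*Proof.* We use a gap argument of the kind known for sparse polynomials [24]. Fix a face with at least one nondegenerate coin, since the other faces are single points. Put
$$B=(\Delta+1)^D,\qquad\Lambda=8B^2\Delta^2,\qquad h=(D\Delta)^{-D-1}.$$
Consider the hyperplanes $\nu\cdot y=jh$, where $\nu\ne0$ is an integer vector with $\|\nu\|_\infty\le\Delta$ and $j$ is an integer with $|jh|\le\Lambda$. There are $H=(D\Delta)^{O(D)}$ of them. Let $y,y'$ lie in one open region of this arrangement. We first show that their values differ by at most $7/Z$ in each basic game.

Call $\nu$ *short* if $|\nu\cdot y|\le\Lambda$. For short $\nu$ we have $|\nu\cdot(y-y')|\le h$. For any other $\nu$, the numbers $\nu\cdot y$ and $\nu\cdot y'$ are both above $\Lambda$ or both below $-\Lambda$. Apply Cramer's rule to a maximal independent set of short vectors. This gives a point $y''$ with
$$\|y''-y'\|_\infty\le(D\Delta)^Dh=\frac1{D\Delta},\qquad \nu\cdot y''=\nu\cdot y\ \text{ for all short }\nu.$$
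In particular $|\nu\cdot(y''-y')|\le1$ for every $\nu$.

For $t\in[1,1+1/(B\Delta)]$, let $\psi(t)_i=(\Delta+1)^{i-1}\ln t$, so that $\|\psi(t)\|_\infty\le1/\Delta$. Take a nonzero $\sum_\mu c_\mu w^\mu\in\mathcal P$, and let $\mu^*$ maximize $\mu\cdot y$ among its monomials. Its value at $e^{y+\psi(t)}$ is a positive multiple of
$$g(t)=\sum_\mu c_\mu e^{(\mu-\mu^*)\cdot y}\,t^{\sum_i\mu_i(\Delta+1)^{i-1}}.$$
The exponents of $t$ are distinct and less than $B$. Define $\hat g$ in the same way, with $y''$ in place of $y$ and the same $\mu^*$. The terms of $g$ and $\hat g$ agree when $\mu-\mu^*$ is short or zero. In all other terms the exponential factor is at most $e^{1-\Lambda}$. Since $t^B\le e$,
$$|g(t)-\hat g(t)|\le e^{5\Delta^2+2-\Lambda}<e^{-7B^2\Delta^2}.$$

The polynomials $g$ have at most $B|\mathcal P|$ complex roots in all, and $\ln|\mathcal P|\le6B\Delta^2$. Choose $t$ at distance at least $s=1/(4B^2\Delta|\mathcal P|)$ from all these roots. Then $|t-\rho|\ge(s/4)\max(1,|\rho|)$ for each root $\rho$.

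Each $g$ has a coefficient of modulus at least $1$. By Vieta's formulas, the modulus of its leading coefficient times $\prod_\rho\max(1,|\rho|)$ is at least $2^{-B}$. Therefore
$$|g(t)|\ge(s/8)^B\ge e^{-7B^2\Delta^2}.$$
Thus Lemma 2(b) applies to $y+\psi(t)$ and $y''+\psi(t)$. Each of the moves $y\to y+\psi(t)$, $y'\to y''$ and $y''\to y''+\psi(t)$ changes values by at most $2n/\Delta\le2/Z$. This gives the bound $7/Z$, which extends to closed regions by continuity.

For a general game, treat the components from the bottom up, using (F1). Round the values under $\theta$ of the exits of a component to the nearest multiples of $1/Z$. The result is a basic game. Values are $1$-Lipschitz in the exit payoffs, so each component adds at most $8/Z$ to the difference between $U_\theta$ and $U_{\theta'}$. The total is at most $8n/Z\le\eta$.

Finally, each closed region is a pointed polyhedron, because the arrangement contains the coordinate hyperplanes. By Carathéodory's theorem, it is a union of cells generated by its vertices and extreme directions. The arrangement has at most $3H^D$ vertices and directions. Hence $M\le3^D(3H^D+1)^{D+1}$. ∎

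### D. Exploration and exploitation

**Definition 4.** A *hypothesis* is a pair $(c,a)$, where $c$ is a cell from Lemma 3 and $a\in\{0,\dots,\bar a\}^{2D}$. Its *class* is
$$\Theta(c,a)=\{\theta\in c\cap C:\ \mathrm{age}_e(\theta)\le a_e\text{ for all }e\}.$$
The hypothesis is *live* if its class is nonempty, and *refuted* otherwise. A live hypothesis is *minimal* if no other $(c,a')$ with $a'\le a$ is live.

Classes only shrink, so refutation is permanent. The next lemma is the reason for using cells with few generators, as in Meiser's point location method [25]. Its bound does not involve $k$.

**Lemma 4.** *The sets of refuted hypotheses that can arise from a record form a family of VC dimension $\tilde O(D^2)$.*

*Proof.* A record matters only through $q=2D(\bar a+2)$ numbers: the endpoints of $C$ and the age thresholds. Write them as log-odds, and fix which of them are $+\infty$ or $-\infty$. There are $3^q$ ways to do so.

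A given hypothesis is then live exactly when a system of $O(D)$ linear inequalities is feasible. The unknowns are the coefficients of the generators of its cell. The matrix is fixed, and the right side is affine in the finite parameters. By Farkas' lemma, feasibility is decided by the signs of $2^{O(D)}$ affine functions. There is one for each extreme ray of the cone of multipliers, and such a ray is determined by its support.

Since $m$ affine functions on $\mathbb R^q$ have at most $(2m+1)^q$ sign patterns, $r$ hypotheses show at most $(r2^{O(D)})^q$ patterns. Shattering them requires $r=O(q(D+\log q))$. ∎

We now say what it means to *follow* a minimal hypothesis $(c,a)$ in a play. With the current record, put
$$\pi(\theta)=\sum_{e:\,a_e=0}\theta_eN_e,\qquad u(v)=\sup_{\theta\in\Theta(c,a)}\big(U_\theta(v)-\pi(\theta)\big).\tag{3}$$
On the class, $0\le\pi\le2D\eta$. The play is divided into *phases*. Let $\epsilon_j=2^{-j}/K$. If phase $j$ starts at $v_j$, the controller does the following.

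1. It chooses $\theta^j$ in the class that attains $u(v_j)$ within $\epsilon_j$.
2. It plays a policy that guarantees $U_{\theta^j}(v_j)-\epsilon_j$ in the model $\theta^j$.
3. At the first toss of a coin that is not exact, it records the toss and ends the phase.

If the hypothesis is refuted, the controller finishes the play arbitrarily and records nothing more in it. For a given $P$, these choices depend almost surely on countably many possible data, so they raise no question of measurability.

Rule (3) resembles reward-biased estimation [26]. Adjusting a small parameter during a play goes back to Mertens and Neyman [27].

To control one phase we use the convex function
$$\varphi_u(z)=z+\kappa z^2+\frac\kappa n\sum_{w\in V}(z-u(w))^+,\qquad z\in[-1,1].$$
Its last term is a form of the total deviation potential of [13]. The function is $2$-Lipschitz, satisfies $z\le\varphi_u(z)\le z+3\kappa$, and does not decrease when $u$ decreases.

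Each recorded toss receives a *charge* $b$, according to the status before the toss of the side that appears. The charge is $4$ if the side is rare, $4^{1-j}/\kappa$ if it has level $j<J$, and $0$ if it has level $J$. A side appears at most $3\ell4^j$ times while at level $j<J$. Hence, over all plays,
$$\sum b\le2D(4\ell+12\ell J/\kappa).\tag{4}$$

**Lemma 5.** *Suppose $P\in C$ at the start of phase $j$, and let $u$ be given by (3) at that time. If the phase ends at $v'$, let $X=u(v')$, and let $r$ be the total $\theta^j$-probability of the rare sides of the tossed coin. If it never ends, let $X$ be the indicator of a win, and let $r=b=0$. Then, against every opponent,*
$$\mathbb E_P\,\varphi_u(X)\ge\varphi_u(u(v_j))-4\epsilon_j-\mathbb E_P[4r+b].$$

The proof is in the Appendix. The next lemma says that a hypothesis delivers its promised value unless it is refuted.

**Lemma 6.** *Suppose that $P\in C$ at the start of a play, and that the controller follows a minimal hypothesis $(c,a)$. Let $\mathcal E$ be the event that $P$ leaves $C$ or some coin becomes exact in this play. Then*
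$$\Pr(\text{win})\ge\sup_{\theta\in c}U_\theta(v_0)-3\kappa-\frac{40}K-(16\ell+2)\Pr\big((c,a)\text{ is refuted in this play}\big)-\mathbb E\sum b-2\Pr(\mathcal E).$$

*Proof.* Consider only phases that start while $(c,a)$ is live and $P\in C$. Let $u_j,\pi_j$ be the functions (3) at the start of phase $j$, and put $\Phi_j=\sum_vu_j(v)$. Each $u_j(v)$ is nonincreasing in $j$. By Lemma 3, it lies at most $3D\eta$ below $\sup_{\theta\in c}U_\theta(v)$. So $\Phi_j$ decreases by at most $3Dn\eta$ in all.

Let $Y_j=\varphi_{u_j}(u_j(v_j))$. If a phase never ends, freeze $Y$ at $\varphi_{u_j}(X)$. If the hypothesis is refuted or $P$ leaves $C$, freeze $Y$ at $2$. In both cases freeze $\Phi$ at its last value. By Lemma 5 and the properties of $\varphi$, conditionally on the past,
$$\mathbb E\,Y_{j+1}\ge Y_j-4\epsilon_j-\mathbb E\big[4r_j+b_j+2(\Phi_j-\Phi_{j+1})\big].$$
If there are infinitely many phases, some coin becomes exact. Hence
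$$\limsup_jY_j\le\mathbf 1\{\text{win}\}+3\kappa+2\cdot\mathbf 1\{\text{refuted or }\mathcal E\}.$$
The process is bounded, so Fatou's lemma applies. It remains to bound $\sum r_j$. Write $r_j=r'_j+r''_j$, where $r'_j$ comes from sides with $a_e=0$ and $r''_j$ from the others.

At the first toss of a coin in this play, $r'_j\le2\eta$. At a later toss, let $i<j$ be the previous phase that ended with the same coin. The model $\theta^j$ was already in the class in phase $i$, and $\pi_j(\theta^j)\ge\pi_i(\theta^j)+r'_j$. Therefore
$$u_i(v_j)\ge U_{\theta^j}(v_j)-\pi_i(\theta^j)\ge u_j(v_j)-\epsilon_j+r'_j.$$
So $r'_j\le\Phi_i-\Phi_j+\epsilon_j$. This telescopes for each coin, and gives
$$\sum_j r'_j\le D(2\eta+3Dn\eta)+1/K\le6/K,$$
however long the play lasts.

By minimality, every model in the class has age vector exactly $a$. Hence a side with $a_e\ge1$ is near for all these models. If such a side is rare, a tick of its coin refutes the hypothesis. By condition 2 of Definition 2, $r''_j\le4\ell/N_e$, which is $4\ell$ times the probability of that tick. At most one such tick occurs in the play. So $\mathbb E\sum r''_j\le4\ell\Pr(\text{refuted})$.

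Finally, $Y_1\ge\sup_{\theta\in c}U_\theta(v_0)-3D\eta$. The small terms total at most $3D\eta+4/K+24/K+6Dn\eta\le40/K$. ∎

## IV. A learning algorithm for games with changing temporal logic constraints

Write $f_t(c)=\sup_{\theta\in c}U^{G_t}_\theta(v_0)$ and $|a|=\sum_ea_e$. The rate $\beta$ is fixed in the proof below and depends only on $D,n,k,K$.

> **Algorithm 1.** For $t=1,\dots,K$:
>
> 1. Receive $G_t$. If no hypothesis is live, play arbitrarily.
> 2. Otherwise give each live hypothesis $(c,a)$ the weight $(4D)^{-|a|}\exp\big(\beta\sum_{t'<t}f_{t'}(c)\big)$. Let $\mu_t$ be the normalized weights.
> 3. Draw $(c,a)$ from $\mu_t$, and lower $a$ until the hypothesis is minimal.
> 4. Follow this hypothesis in $G_t$.

The bias toward high past values is that of feel-good Thompson sampling [28].

**Theorem 1.** *For every $P\in[0,1]^D$ and every adversary, Algorithm 1 satisfies*
$$\mathrm{Reg}=\tilde O\Big(D^{5/2}\sqrt{(k+1)K}\Big).$$

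*Proof.* We use the following consequence of the relative Vapnik–Chervonenkis inequality [29, Thm. 5.1]. Take a family of sets of VC dimension $d_0$, and $m$ independent samples from a distribution $\mu$. With probability at least $1-\delta$, every set $S$ in the family contains at most $2m\mu(S)+O(d_0\ln(2m)+\ln(2/\delta))$ of the samples.

Let $L=\lceil22\ln K\rceil$. Let $d\ge1$ bound the additive term for the family of Lemma 4, with $m\le KL$ and $\delta=K^{-2}$. Then $d=\tilde O(D^2)$. Put
$$A=\ln(2M)+2D\bar a\ln(4D)=\tilde O(D^3(k+1)),$$
$$s=\big\lceil\sqrt{dK/A}\,\big\rceil,\qquad 1/\beta=2e(16\ell+2)(sL+d).$$
We may assume $dA\le K$, since otherwise $\mathrm{Reg}\le K$ suffices. Then $s\le K$ and $\beta s\le1$.

Let $\bar f_t$ be the $\mu_t$-mean of $f_t$. Let $x_t$ be the $\mu_t$-mass of the hypotheses refuted in play $t$. Let $R$ be the number of plays in which the followed hypothesis is refuted.

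*Step 1: promised values.* The total weight is initially at most $M(1-1/(4D))^{-2D}\le2M$. In play $t$ it is multiplied by at most
$$\mathbb E_{\mu_t}e^{\beta f_t}-x_t\le\exp(\beta\bar f_t+\beta^2-x_t).$$
On the event of Lemma 1, a cell containing $P$, paired with $a=(\bar a,\dots,\bar a)$, stays live. Comparing its weight with the total gives
$$\sum_t\big(U^{G_t}_P(v_0)-\bar f_t\big)+\frac1\beta\sum_tx_t\le\frac A\beta+\beta K.\tag{5}$$

*Step 2: refutations.* Divide the plays into consecutive windows. Let $\mu$ be the distribution $\mu_t$ at the start of a window. The window ends after $s$ plays, or after the first play at whose end the refuted hypotheses have $\mu$-mass above $1/2$. Let $z$ be their $\mu$-mass when the window ends. The number of windows is at most $K/s+1+2\sum z$.

Inside a window, $\mu/e\le\mu_t\le2e\mu$ on the live hypotheses. The first inequality gives $\sum z\le e\sum_tx_t$. Lowering $a$ multiplies the probability of any hypothesis by at most $(1-1/(4D))^{-2D}\le2$. So the law of the followed hypothesis is at most $4e\mu$.

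As in [30], we may therefore generate the followed hypotheses of a window by rejection sampling from one independent stream with law $\mu$. Each proposal is accepted with probability $1/(4e)$. Except with probability $1/K$, no play uses more than $L$ proposals. The followed hypotheses then occupy distinct positions among the first $sL$ terms of the stream.

Apply the inequality above to these $sL$ terms and to the set refuted at the end of the window. Except with a further probability $1/K$, each window contributes at most $2sLz+d$ to $R$. Hence
$$R\le d(K/s+1)+2e(sL+d)\sum_tx_t.\tag{6}$$

*Step 3: summation.* Multiply (6) by $16\ell+2$ and add (5). By the choice of $\beta$, the sums $\sum x_t$ cancel. So, with probability at least $1-4/K$,
$$\sum_t\big(U_P^{G_t}(v_0)-\bar f_t\big)+(16\ell+2)R\le\frac A\beta+\beta K+(16\ell+2)\,d\Big(\frac Ks+1\Big)=\tilde O\big(\sqrt{dAK}\big).$$

Redefine $\bar f_t=0$ for plays that start with $P\notin C$ or with no live hypothesis. Such plays occur only on the exceptional event. The left side is always at most $(16\ell+3)K$, so its expectation is also $\tilde O(\sqrt{dAK})$.

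Now sum Lemma 6 over the other plays. Lowering $a$ does not change the cell, so the promised value has conditional mean $\bar f_t$. The event $\mathcal E$ occurs in at most $D+1$ plays. By (4), the remaining terms total
$$3\kappa K+40+2D(4\ell+12\ell J/\kappa)+2(D+1)=\tilde O(D\sqrt K).$$
Since $dA=\tilde O(D^5(k+1))$, the theorem follows. ∎

The result carries over to the $T$-step hitting objective used in [1], for which plays are finite.

**Corollary 1.** *Suppose that every play lasts $T$ steps and is won by visiting a target set supplied with $G_t$. Then the regret with respect to the $T$-step values can be made $\tilde O(D^{5/2}\sqrt{(k+1)K})$, independently of $T$.*

*Proof.* Let $U_h$ be the vector of $h$-step values. It is nondecreasing in $h$, so $\sum_h\|U_{h+1}-U_h\|_\infty\le n$. The terms of this sum are nonincreasing, because the dynamic programming operator is nonexpansive. Hence $\|U_{h+1}-U_h\|_\infty\le n/(h+1)$. A similar estimate for MDPs appears in [13].

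Put $\alpha=1/(4nK)$ and $m=\lceil3\alpha^{-2}\ln(2K^2)\rceil$. If $T\le2m$, add a step counter to the state and apply Theorem 1.

Otherwise, after each step the controller tosses a simulated coin of bias $m/((1-\alpha)T)$. Form a game that counts the heads of this coin. It moves to a winning sink at the target, and to a losing sink at the $m$-th head. This game has $D+1$ coins, $O(nm)$ states and width at most $k$.

By (1), except with probability $K^{-2}$, the $m$-th head comes between steps $(1-2\alpha)T$ and $T$. So the new value is at least $U_T(v_0)-4\alpha n-K^{-2}$. Moreover, except with probability $1/K$, all $K$ simulated plays reach a sink within the real plays. Running Algorithm 1 on the simulated games therefore adds $O(1)$ to its bound. ∎

For one repeated MDP task, the conditional expected shortfall in each play is nonnegative. By Markov's inequality, the policy of a uniformly chosen play is then $\varepsilon$-optimal with probability $1-\delta$, for some $K=\tilde O(D^5/(\varepsilon\delta)^2)$.

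## V. Examples

### A. The running example: a matching lower bound

The games $G(F)$ show that Theorem 1 cannot be substantially improved in $k$ or $K$. The proof combines a square-root gadget, of a kind familiar in concurrent games [31], with an apple tasting argument [32].

**Theorem 2.** *Let $D=3$, $n\ge7k+6$ and $4\le K\le\max(2^k,n-5)$. For every controller there are a model and an adversary, using only reachability objectives, such that*
$$\mathrm{Reg}=\Omega\left(\min\left\{K,\ \sqrt{\frac{(k+\log n)K}{\log K}}\right\}\right).$$

*Proof.* For a subgame $F$, let $w(F)$ be the value of one pass through $F$, with the opponent maximizing the probability of a loss. Thus $w(L_x)=\xi^x$.

*A gate for geometric means.* Take subgames $F',F''$ with values $w',w''>0$. Add a state at which both players choose a bit.

- Different bits start the next round.
- The pair $(1,1)$ leads to $F''$.
- The pair $(0,0)$ leads to $F'$ if the coin of bias $\xi$ shows four heads in a row, and back to the gate otherwise.

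A pass ends almost surely under all policies. So the value $w$ solves Shapley's equation, and optimal memoryless policies exist [18]. With $g=(1-\xi^4)w+\xi^4w'$, the equation is $w=gw''/(g+w'')$. It gives $w<\min(w',w'')$ and
$$w^2=\xi^4(w'-w)(w''-w).$$
Hence $w\le\xi^2\sqrt{w'w''}$. Suppose that $\xi\le1/4$ and that $w',w''$ are within a factor $\xi^{-2}$ of each other. Then $w\le\frac12\min(w',w'')$, and so $w\ge\frac12\xi^2\sqrt{w'w''}$.

Given bits $b_1,\dots,b_k$, start from $L_0$, which is an immediate loss. For $j=1,\dots,k$, apply a gate to the previous result and $L_{2(j-1)+b_j}$. By induction, the $j$-th value lies between $\frac14\xi^{2j+z_j}$ and $\xi^{2j+z_j}$, where $z_0=0$ and $z_j=(z_{j-1}+b_j)/2$. The number $z_k$ ranges over all multiples of $2^{-k}$ in $[0,1)$. The ladders can share their states, so the game has at most $7k+6$ states and width at most $k$.

Let $N=\max(2^k,n-5)$ and $\Gamma=20K^2$. Use either these subgames or the ladders $L_0,\dots,L_{n-6}$, and take $\xi$ small enough. We obtain admissible games $G(F_0),\dots,G(F_{N-1})$ with $w(F_{x+1})\le w(F_x)/\Gamma^2$.

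*The adversary.* Set $p=w(F_y)/\Gamma$ for a hidden index $y$.

- If $x>y$, the value of $G(F_x)$ is at least $1-1/\Gamma$. The opponent concedes whenever the controller accepts.
- If $x\le y$, the value is at least $1/2$. The opponent starts the race and plays an optimal policy for $F_x$, which does not depend on $y$. The coin of bias $p$ then shows heads during the play with probability at most $p/w(F_x)\le1/\Gamma$.

Consider the idealized process in which that coin never shows heads, and the two values are counted as $1$ and $1/2$. The true regret is at least the idealized regret minus $(K^2+K)/\Gamma\le1/10$. In the idealized process a wrong decision costs $1/2$, and a right one costs nothing.

Put
$$r=\min\big(\lfloor\log N/\log K\rfloor,\ \lfloor K/4\rfloor\big),\qquad m=\lfloor\sqrt{K/r}\rfloor.$$
Then $r\ge1$, $m\ge2$, $rm^2\le K$ and $m^r\le N-1$. Let $y$ have $r$ independent uniform digits in base $m$.

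The adversary spends $m^2$ plays on each digit, the most significant first. For $j=1,\dots,m$, it presents a batch of $m$ copies of $G(F_x)$. Here $x$ is the number formed by the earlier digits of $y$, plus $j$ units in the current position. So $x>y$ exactly when the current digit is less than $j$. Any remaining plays use a trivial game.

Condition on the earlier digits and plays. Let $q_j$ be the probability that the controller accepts at least once in batch $j$, if the opponent never concedes in these batches. When the digit is $i$, the process agrees with that one through batch $i$, and up to the first acceptance in batch $i+1$. The cost is therefore at least $\frac12\sum_{j\le i}q_j+\frac m2(1-q_{i+1})$. Its average over $i\in\{0,\dots,m-1\}$ is
$$\frac12\sum_{j=1}^m\Big(q_j\frac{m-j}m+1-q_j\Big)\ge\frac{m-1}4 .$$
So for some $y$ the regret is at least $r(m-1)/4-1/10=\Omega(\sqrt{rK})$. Since $\log N=\Omega(k+\log n)$, the claim follows. ∎

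The games with gates can be realized as products of one fixed concurrent arena with different automata. In the arena, the opponent names the coin to be tossed, if any, and the label shows the last actions and outcome. The automaton tracks the state of $G(F)$. It awards the play to the controller if the opponent departs from the rules.

So, on this arena, automata with $|S|$ states force regret $\sqrt{|S|K}$ up to logarithms, for $|S|\le K\le2^{c|S|}$ with a constant $c>0$. Theorem 1 matches this, because such products have width $O(|S|)$.

### B. A motion planning example

The gridworld of [1] has four terrains, four headings and three outcomes per move. If the outcome distribution depends only on terrain and heading, it is described by $D=32$ coins.

Place $r$ such robots on a map with $m$ cells, together with an intruder who moves in turn with them. Let the map and the specification change before each play, with automata of at most $|S|$ states. Then $k=0$ and $\log n=O(r\log m+\log|S|)$. Theorem 1 bounds the regret by $\sqrt K$ times a polynomial in $r$, $\log m$, $\log|S|$ and $\log K$. This holds for all slip probabilities, and it is not necessary to know which of them are zero.

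## VI. Conclusion and future work

A model can be learned against an opponent and reused across arbitrary $\omega$-regular tasks, with no assumption on mixing times or small probabilities. For a fixed number of unknown probabilities, the optimal regret is $\sqrt{(k+1)K}$ up to logarithmic factors, in the range of Theorem 2 with $K\ge k$. The independence from the automaton observed in [1] thus survives, up to logarithms, when the players take turns. It fails when they move simultaneously.

Three questions remain. We have not tried to optimize the power of $D$. Algorithm 1 enumerates the cells, and it would be useful to replace this by a few calls to a game solver. Finally, Theorem 2 changes the task between plays, and we do not know the exact dependence on $k$ when one task is repeated.

## Appendix

*Proof of Lemma 5.* Write $\theta=\theta^j$ and $z=u(v_j)$. We have $u\ge U_\theta-\pi(\theta)$ at all states, $\pi(\theta)\ge0$, and $U_\theta(v_j)-\pi(\theta)\ge z-\epsilon_j$. Applying (F1) at the end of the phase gives
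$$\mathbb E_\theta[X-z]\ge-2\epsilon_j .$$

The models $P$ and $\theta$ agree on exact coins. So they induce the same law on the phase up to the outcome of its last toss, and the same measure on phases that never end. Given the state of the last toss, let $v^e$ be its successor under side $e$. The conditional expectations of $X-z$ in the two models differ by
$$\sum_e(P_e-\theta_e)(u(v^e)-z).$$

A rare side contributes at most $2\theta_e+2P_e$ in absolute value. For a side of level $i$, condition 3 of Definition 2 holds for both models. It gives $|P_e-\theta_e|\le2^{1-i}P_e$.

Let $\rho=2^{1-i}$ if the side that appears has level $i$. Let $\rho=0$ if that side is rare or the phase never ends. Then
$$\mathbb E_P[X-z]\ge-2\epsilon_j-\mathbb E_P\big[2r+2\cdot\mathbf 1\{\text{a rare side appears}\}+\rho|X-z|\big].\tag{7}$$

In $\varphi_u(X)$, the summand for $w=v_j$ equals $\frac12(X-z)+\frac12|X-z|$. Bound the other summands from below by supporting lines at $z$. This gives, for some $g\in[1-2\kappa,1+3\kappa]\subseteq[0,2]$,
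$$\varphi_u(X)\ge\varphi_u(z)+g(X-z)+\kappa(X-z)^2+\frac\kappa{2n}|X-z| .$$
Take expectations and insert (7), using $0\le g\le2$. At a level $i<J$,
$$2\rho|X-z|-\kappa(X-z)^2\le\rho^2/\kappa=b .$$
At level $J$ we have $2\rho\le\kappa/(2n)$, so the last term absorbs the error. A rare side contributes $4=b$. The remaining terms are $4\epsilon_j$ and $4\,\mathbb E_P\,r$, as claimed. ∎
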